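# A Computational-Statistical Tradeoff for Replicable Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is replicable if two runs that share a random seed, but use independent data, usually return the same hypothesis. Arora and Zhang (2026) proposed that replicable optimization must pay either in running time or in samples. We prove such a tradeoff, unconditionally in the oracle model, and determine its exponent.

For smooth Lipschitz losses, consider finding a point whose population gradient has norm at most $\epsilon$ and whose risk is no larger than at initialization. Up to logarithms and polynomial factors in the dimension, gradient descent does this with $\epsilon^{-2}$ samples, and a $\rho$-replicable exponential-time algorithm does it with $\rho^{-2}\epsilon^{-2}$. We show that every $\rho$-replicable algorithm making polynomially many gradient queries needs $\widetilde\Omega(\rho^{-2}\epsilon^{-3})$ samples, already in polylogarithmic dimension. Polynomial-time algorithms attain every exponent above 3. When the gradient noise is small, the gap in sample size is exponential. We obtain the corresponding tradeoff for excess risk when the Polyak–Łojasiewicz inequality holds on the initial sublevel set.

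## 1 Introduction

Retraining a non-convex model on fresh data rarely returns the same parameters, even when the initialization and the seed are fixed. *Replicability* (Impagliazzo et al., 2022) asks for algorithms that do return the same parameters, with probability at least $1-\rho$.

Arora and Zhang (2026) studied this requirement in stochastic optimization. Their exponential-time algorithm converges at rate $n^{-1/2}$, while their efficient algorithms for general convex losses and wide networks converge at rate $n^{-1/4}$. They viewed this as evidence of a computational-statistical tradeoff, and asked for lower bounds and for guarantees beyond the kernel regime.

Global non-convex minimization is hard with or without replicability. To establish a tradeoff, we need a task that gradient descent solves efficiently and that is statistically easy to solve replicably. We show that local optimization is such a task. Our results are as follows.

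- **Lower bound:** Replicable local optimization with polynomially many queries needs $\widetilde\Omega(\rho^{-2}\epsilon^{-3})$ samples (Sections 3.2–3.3). Dropping either efficiency or replicability restores the exponent 2 (Section 3.1).
- **Matching algorithm:** For each $\nu>0$, a polynomial-time replicable algorithm has exponent $3+\nu$ for all smooth Lipschitz losses (Section 3.4). Efficiency therefore changes the best rate from $n^{-1/2}$ to essentially $n^{-1/3}$.
- **Excess risk:** Under a Polyak–Łojasiewicz (PL) condition with constant $\mu$, efficiency multiplies the replicable sample complexity of excess risk $\alpha$ by about $\sqrt{\alpha/\mu}$ (Section 3.5).

**Table 1:** Sample sizes for noise level $\sigma$, initial gap $\Delta\ge\epsilon$, and $\alpha\ge\mu$. Logarithms are omitted, and the third row also omits an arbitrarily small polynomial factor. The theorems give the exact parameter ranges.

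| Requirement | Local optimization | Excess risk under PL |
|---|---|---|
| Efficient only | $\frac{d\sigma^2}{\epsilon^2}$ | $\frac{d\sigma^2}{\mu\alpha}$ |
| Replicable only | $\frac{d^3\sigma^2}{\rho^2\epsilon^2}$ | $\frac{d^3\sigma^2}{\rho^2\mu\alpha}$ |
| Both, upper bound | $\frac{d^3\sigma^2}{\rho^2\epsilon^2}\cdot\frac\Delta\epsilon$ | $\frac{d^3\sigma^2}{\rho^2\mu\alpha}\sqrt{\frac\alpha\mu}$ |
| Both, **lower bound** | $\frac{\sigma^2}{\rho^2\epsilon^2}\cdot\frac\Delta\epsilon$ | $\frac{\sigma^2}{\rho^2\mu\alpha}\sqrt{\frac\alpha\mu}$ |

## 2 Problem Setup and Preliminaries

Let $\ell(h,z)$ be a loss with $h\in\mathbb R^d$. Write $L=L_{\mathcal D}$ for the population risk and $L_S$ for the empirical risk on $S\sim\mathcal D^n$. An initial point $h_0$ is given. Norms are Euclidean, and $\beta$-smooth means that the gradient is $\beta$-Lipschitz.

**Assumption 1.** *Each $\ell(\cdot,z)$ is 1-Lipschitz and 1-smooth. Each difference $\ell(\cdot,z)-\ell(\cdot,z')$ is $\sigma$-Lipschitz and $\sigma$-smooth, where $0<\sigma\le2$. Finally, $L(h_0)-\inf L\le\Delta\le1$.*

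For $\sigma=2$, the second condition follows from the first.

**Definition 2.1** (Replicability; Impagliazzo et al., 2022). *An algorithm is $\rho$-replicable if, for every admissible loss and distribution, two runs with a common seed and independent samples have different outputs with probability at most $\rho$.*

**Definition 2.2** (Local optimization). *For $0<\epsilon\le1$, a point $h$ is an $\epsilon$-solution if $\|\nabla L(h)\|\le\epsilon$ and $L(h)\le L(h_0)$.*

**Oracle Model.** The algorithm sees $h_0$, its seed and the whole sample. A query is any pair $(h,z)$ and returns $\ell(h,z)$ and $\nabla_h\ell(h,z)$. Samples may be reused freely. Our lower bounds restrict only the number of queries. Our efficient algorithms use $\mathrm{poly}(n,d,1/\epsilon,1/\rho)$ queries and real arithmetic operations.

**Correlated Sampling.** Given shared independent unit exponentials $E_v$, the *exponential race* samples a discrete distribution $p$ by returning $\arg\min_vE_v/p_v$ (see Angel and Spinka, 2019). The races for $p$ and $p'$ satisfy
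$$\mathbb P[\text{the winners differ}]\le\|p-p'\|_1.\tag{1}$$
Indeed, $v$ wins both if $E_v/\min(p_v,p'_v)<E_u/\max(p_u,p'_u)$ for all $u\ne v$. This has probability at least $\min(p_v,p_v')/\sum_u\max(p_u,p_u')$.

**Related Work.** Bun et al. (2023) separated efficient replicability from efficient privacy under cryptographic assumptions, and Kalavasis et al. (2024) studied further computational relations. Hopkins et al. (2024) proved information-theoretic lower bounds for many coins using isoperimetry. Banihashem et al. (2026) obtained nearly linear non-adaptive composition, and showed that the cost is quadratic when answers must be committed one at a time.

The $\epsilon^{-3}$ oracle bound of Arjevani et al. (2023) does not involve replicability, and needs dimension polynomial in $1/\epsilon$. In our dimension, uniform convergence of gradients (Foster et al., 2018) gives $\widetilde O(\epsilon^{-2})$ samples. For private optimization, Lowy et al. (2024) used the exponential mechanism to improve on the efficient rates of Arora et al. (2023).

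Our lower bound borrows hidden paths from Hirsch et al. (1989), hidden directions from Carmon et al. (2020), and random group labels from Shoup (1997). The difficulty of agreeing on a group element after an unknown shift underlies the distributed discrete logarithm problem (Dinur et al., 2018). Our algorithm uses variance reduction on a tree (Fang et al., 2018; Arora et al., 2023). It also uses square roots of probabilities to control correlated sampling, as in Barak et al. (2008) and Kindler et al. (2012).

## 3 Main Results and Techniques

Section 3.1 treats each requirement separately by standard arguments. Sections 3.2 and 3.3 prove the main lower bound. Section 3.4 shows that its exponent is tight, and Section 3.5 turns to excess risk. Proofs that are sketched or omitted here appear in full in Appendix A.

### 3.1 Efficiency or Replicability Alone

Let $\mathcal B$ be the ball of radius $3/\epsilon$ around $h_0$, and let $e_S=L_S-L$.

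**Lemma 3.1** (Uniform Convergence). *There is $\xi=O\big(\sigma\sqrt{d\ln(2n/(\epsilon\delta))/n}\big)$ such that, with probability at least $1-\delta$, all $h,h'\in\mathcal B$ satisfy*
$$\|\nabla e_S(h)\|\le\xi,\qquad\|\nabla e_S(h)-\nabla e_S(h')\|\le\xi\max\{\|h-h'\|,\epsilon/4\}.$$

We call such a sample *good*. Our *descent rule* runs for $M=\lfloor8\Delta/\epsilon^2\rfloor+1$ rounds with gradient estimates $g_0,\dots,g_{M-1}$. If $\|g_t\|\le3\epsilon/4$, it stops and keeps $h_t$ in all later rounds. Otherwise it sets $h_{t+1}=h_t-\frac\epsilon4g_t/\|g_t\|$. Whatever the estimates are, the iterates stay in $\mathcal B$.

**Lemma 3.2** (Descent). *If $\|g_t-\nabla L(h_t)\|\le\epsilon/8$ for all $t$, each move lowers $L$ by at least $\epsilon^2/8$, and the rule stops at an $\epsilon$-solution.*

*Proof.* By smoothness, a move lowers $L$ by at least $\frac\epsilon4\cdot\frac{5\epsilon}8-\frac{\epsilon^2}{32}=\frac{\epsilon^2}8$. Hence there are fewer than $M$ moves. At the stopping point, $\|\nabla L\|\le7\epsilon/8$. □

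**Proposition 3.3.** *Under Assumption 1, an $\epsilon$-solution can be found with probability at least $1-\rho$:*

1. *in polynomial time, from $\widetilde O(d\sigma^2/\epsilon^2)$ samples;*
2. *$\rho$-replicably in time $n(2/\epsilon)^{O(d)}$, from $n=\widetilde O(d^3\sigma^2/(\rho^2\epsilon^2))$ samples.*

*Proof sketch.* For part 1, take $g_t=\nabla L_S(h_t)$. For part 2, combine the exponential mechanism (McSherry and Talwar, 2007) with correlated sampling, as Arora and Zhang do, using a score that certifies an $\epsilon$-solution. □

### 3.2 A Landscape That Remembers the Route

The hard risk is a gently descending valley that contains a torus in every cross-section. The risk is constant along this torus. The valley is interrupted by $T$ walls, each with two hidden openings, and the data reveal one opening or both. Passing through the second opening shifts the position on the torus relative to the first. The torus is embedded with random labels, so a learner cannot detect this shift or undo it. Its output therefore depends on all $T$ choices, although the dimension is far smaller than $T$.

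#### 3.2.1 Construction

Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\chi'\le2$. For integers $k\ge2$ and $T\ge1$, put
$$m=100k,\qquad G=\mathbb Z_{1024}^k,\qquad\mathbb T=(\mathbb R/1024\mathbb Z)^k.$$
An *instance* consists of:

- injective *label maps* $\lambda_0,\dots,\lambda_T:G\to\{\pm1\}^m$;
- *shifts* $b_1,\dots,b_T\in\{0,\dots,1023\}^k$;
- for each $t\in[T]$, *keys* $a_t^0\in\{\pm m^{-1/2}\}^m\times\{0\}^m$ and $a_t^1\in\{0\}^m\times\{\pm m^{-1/2}\}^m$.

In a *random instance*, all of these are independent and uniform.

**Embedding the torus.** Let $\varphi(u)=\chi(4(k+1)\operatorname{dist}(u,\mathbb Z)-1)$. For $i=0,\dots,k$ and $x\in\mathbb T$, define
$$\psi_i(x)=\prod_{c=1}^k\varphi\Big(x_c-\frac i{k+1}\Big),\qquad v_i(x)=\Big(\Big\lfloor x_c-\frac i{k+1}\Big\rfloor\Big)_{c=1}^k\in G.$$
Each coordinate $x_c$ contributes a factor below 1 for at most one $i$. Thus **every $x$ has an index $i$ with $\psi_i(x)=1$.** The embedding of *layer* $j$ is
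$$\mathcal E_j(x)=\Big((\cos2\pi x_c,\sin2\pi x_c)_{c=1}^k,\ \big(\psi_i(x)\lambda_j(v_i(x))\big)_{i=0}^k\Big)\in\mathbb R^D,$$
where $D=2k+(k+1)m$. It is smooth because $\psi_i$ vanishes near the jumps of $v_i$. We call its last $k+1$ components *label blocks*.

**The valley.** A hypothesis is $h=(s,w,y)\in\mathbb R\times\mathbb R^{2m}\times\mathbb R^{2D}$. The total dimension is at most $500k^2$. The vector $y$ has two registers in $\mathbb R^D$, and layer $j$ always occupies register $j\bmod2$. With this convention, let
$$\Phi_t(s,w,x)=\chi(1-s+10t)\,\mathcal E_{t-1}(x)\ \oplus\ \chi(1+s-10t)\,\mathcal E_t\big(x+\tau_t(w)b_t\big),$$
where $\tau_t(w)=\chi(\langle a_t^1,w\rangle-1)$. At least one of the two layers always has weight 1. Choosing $t\in[T]$ with $10t$ nearest to $s$, set
$$q(h)=\min_{x\in\mathbb T}\|y-\Phi_t(s,w,x)\|^2.$$
For $s\in[10t+1,10t+9]$, the maps $\Phi_t$ and $\Phi_{t+1}$ have the same image, so the pieces of $q$ agree.

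**The walls.** Wall $t$ is
$$\Gamma_t(s,w)=\chi(2-|s-10t|)\,\chi(3-\langle a_t^0,w\rangle)\,\chi(3-\langle a_t^1,w\rangle).$$
It vanishes when $w$ has inner product at least 3 with either key. For a radius $r<1$ and a height $0<A\le r^2/16$, put
$$P(h)=A\Big(1-\frac s{30T}\Big)^2+q(h)+[\|w\|-6]_+^2+\sum_{t=1}^T\Gamma_t(s,w).$$
Let $\operatorname{cap}(u)=\int_0^u\chi(2-4v/r^2)\,dv$. This function is the identity on $[0,r^2/4]$ and is constant on $[r^2/2,\infty)$.

**The loss and the data.** An example is $z=(z_1,\dots,z_T)$ with $z_t\in\{\pm1\}^{2m}$. With $\omega_t(s,w)=\chi(3-|s-10t|)\chi(8-\|w\|)$, define
$$\ell(h,z)=\frac1K\Big(\operatorname{cap}(P(h))-\sigma\sum_{t=1}^T\omega_t(s,w)\langle z_t,w\rangle\Big),\qquad h_0=(0,0,\Phi_1(0,0,0)).$$
Put $\eta=A/(30T)$ and $\gamma=\eta/(32\sigma)$, and assume $\gamma\le1$. For $\theta\in[0,1]^T$, the distribution $\mathcal D_\theta$ has independent coordinates with
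$$\mathbb Ez_t=\gamma\bar a_t,\qquad\bar a_t=(1-\theta_t)a_t^0+\theta_ta_t^1.$$
The loss itself does not depend on $\theta$.

#### 3.2.2 Geometry of the Risk

Call $h$ *terminal* if $s>10T+1$ and $q(h)<r^2$. At a terminal point, some label block of layer $T$ has its sign pattern in $\lambda_T(G)$.

**Lemma 3.4** (Landscape). *There are $r,K,K_1$, depending only on $k$, with $1\le r^{-1},K,K_1\le k^{O(1)}$, such that for every instance and every $\theta$:*

1. *Assumption 1 holds with $\inf L=0$ and $L(h_0)=A/K$.*
2. *If $L(h)\le L(h_0)$, then $\|\nabla L(h)\|^2\ge\frac A{K_1T^2}L(h)$.*
3. *Suppose $L(h)\le L(h_0)$, and either $\|\nabla L(h)\|<\frac A{K_1T}$ or $L(h)<L(h_0)/5$. Then $s>15T$ and $q(h)<r^2/4$. In particular, $h$ is terminal.*

*Proof sketch.* At a wall, the risk decreases as $w$ moves toward $4(a_t^0+a_t^1)$. Elsewhere it decreases as $s$ grows. In both cases $y$ can follow the moving torus at no cost. □

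### 3.3 The Lower Bound

We first show that a learner with few queries cannot conceal which opening it used.

**Lemma 3.5** (Different Routes Give Different Outputs). *There is an absolute constant $C_0$ with the following property. Let an algorithm make at most $Q\ge1$ queries, and let $k\ge C_0\ln(2QT)$. Fix $t$ and $\theta^0,\theta^1$ with $\theta_t^0=0$ and $\theta_t^1=1$. Run the algorithm on one random instance, with one seed, on independent samples from $\mathcal D_{\theta^0}$ and $\mathcal D_{\theta^1}$. For any sample size, the two runs return the same terminal point with probability at most $1/100$.*

*Proof sketch.* Each run finds only one key of wall $t$. Behind that wall, their views of the label maps differ by the uniform shift $b_t$. A birthday bound shows that they see no common label. □

The typical output must therefore change along each of the $T$ axes of $[0,1]^T$. Each such change passes through distributions on which the learner is undecided. This extends the coin argument of Impagliazzo et al. (2022), in the spirit of Hopkins et al. (2024).

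**Proposition 3.6.** *Let $\rho\le1/20$ and $k\ge C_0\ln(2QT)$. Suppose that, for every instance and every $\theta$, a $Q$-query algorithm is $\rho$-replicable and returns a terminal point with probability at least $3/4$. Then*
$$n\ge\frac T{6400\rho^2\gamma^2}.$$

**Theorem 3.7** (Computational-Statistical Tradeoff). *There is an absolute constant $C$ with the following property. Let $k=\lceil C_0\ln(2Q/\epsilon)\rceil$, and suppose*
$$d\ge500k^2,\qquad k^C\epsilon\le\min\{\sigma,\Delta\},\qquad\rho\le1/20.$$
*Any $\rho$-replicable algorithm that makes at most $Q$ queries, and finds an $\epsilon$-solution with probability at least $3/4$ whenever Assumption 1 holds, uses*
$$n\ge\frac{\Delta\sigma^2}{k^C\rho^2\epsilon^3}$$
*samples.*

*Proof.* Let the loss ignore surplus coordinates. Take $A=\Delta r^2/16$ and $T=\lfloor A/(2K_1\epsilon)\rfloor$. For $C$ large enough, $T\ge1$, and hence $A/(4K_1\epsilon)\le T\le1/\epsilon$ and $\gamma\le K_1\epsilon/\sigma\le1$. By Lemma 3.4, Assumption 1 holds and every $\epsilon$-solution is terminal. Proposition 3.6 gives $n\ge A\sigma^2/(25600K_1^3\rho^2\epsilon^3)$. □

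**Remark 1** (An Exponential Gap). Fix $\rho=1/20$, and take $\Delta=1$, $d=\lceil\ln^3(1/\epsilon)\rceil$ and $\sigma=\epsilon\ln^{C+1}(1/\epsilon)$. By Proposition 3.3, either requirement alone can be met with $\operatorname{polylog}(1/\epsilon)$ samples. Meeting both takes at least $1/\epsilon$ samples for all small $\epsilon$.

**Remark 2** (Approximate Agreement). The bound for $\rho=1/20$ persists if the two outputs need only be within distance $k^{-C}$ with probability $39/40$. To see this, round the $O(k^2)$ relevant coordinates to a shared, randomly shifted grid with cells of diameter $r/2$. For large $C$, the rounded algorithm is $1/20$-replicable. By Lemma 3.4(3), rounded $\epsilon$-solutions remain terminal, so Proposition 3.6 applies.

### 3.4 A Matching Polynomial-Time Algorithm

If each gradient is rounded separately, the disagreement probabilities add over the rounds. To make their squares add instead, we keep a short weighted list of trajectories and choose among them only at the end.

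#### 3.4.1 Correlated Sampling of Trajectories

A *list* is a finitely supported nonnegative unit vector $x$. It represents the distribution $p_v=x_v^2$. Given independent unit exponentials $E_v$, define
$$X_v=E_v/p_v,\qquad c_v=\Big[2-\frac{X_v}{\min_uX_u}\Big]_+,\qquad\operatorname{Prune}(x)=c/\|c\|.$$

**Lemma 3.8** (Pruning). *The support of $\operatorname{Prune}(x)$ lies in that of $x$ and has expected size at most 2. With shared exponentials,*
$$\mathbb E\|\operatorname{Prune}(x)-\operatorname{Prune}(x')\|^2\le40\|x-x'\|^2.$$

A *rule* $\mathsf R$ assigns to each integer string $u$ of length less than $N=B^J$ a list $\mathsf R(u)$ supported on at most two integers. A string is *legal* if each symbol lies in the support of the list assigned to the preceding prefix. Arrange the $N$ positions as the leaves of a $B$-ary tree. Each internal node has its own independent family of shared exponentials.

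**Algorithm 1** $\operatorname{Extend}(I,u)$, for a node $I$ and a prefix $u$ ending just before $I$

1. If $I$ is a leaf, return $\mathsf R(u)$.
2. Let $x$ give weight 1 to the empty string.
3. For each child $I'$ of $I$ in order, replace each string $v$ in $x$ by its continuations $vv'$, with weights $x_v\cdot\operatorname{Extend}(I',uv)_{v'}$.
4. Return $\operatorname{Prune}(x)$, using the exponentials of $I$.

We call $\operatorname{Extend}$ at the root and draw a string from the resulting list by a fresh exponential race.

**Proposition 3.9.** *The output is always legal, and the expected work is $2^{BJ}\mathrm{poly}(N)$ operations and rule evaluations. Suppose $\|\mathsf R(u)-\mathsf R'(u)\|^2\le\kappa_i$ for every $u$ of length $i-1$. Then the outputs for $\mathsf R$ and $\mathsf R'$ differ with probability at most $2(40^J\sum_i\kappa_i)^{1/2}$.*

#### 3.4.2 Replicability and Utility Guarantees

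We encode a run of the descent rule by vectors $j_0,\dots,j_{M-1}\in\mathbb Z^d$, read one coordinate at a time. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. With grid size $\zeta=\epsilon/(16\sqrt d\,(2+\log_2M))$, set
$$g_0=\zeta j_0,\qquad g_t=g_{t^-}+\zeta j_t.$$
The symbols before round $t$ determine $h_0,\dots,h_t$, and hence the targets
$$f_0=\nabla L_S(h_0),\qquad f_t=\nabla L_S(h_t)-\nabla L_S(h_{t^-}).$$
Write a coordinate of $f_t/\zeta$ as $j+u$ with $j\in\mathbb Z$ and $u\in[0,1)$. The rule $\mathsf R_S$ gives weight $\cos(\pi u/2)$ to $j$ and weight $\sin(\pi u/2)$ to $j+1$. We pad the string with zeros to a length that is a power of $B$. The learner samples a string with Algorithm 1 and returns its final iterate.

**Theorem 3.10** (Efficient Replicable Optimization). *For each fixed $\nu>0$, there is a polynomial-time $\rho$-replicable algorithm that, under Assumption 1, finds an $\epsilon$-solution with probability at least $1-\rho$ from*
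$$n=\widetilde O\Big(\frac{d^3\sigma^2}{\rho^2\epsilon^2}\Big(1+\frac\Delta\epsilon\Big)\Big(\frac d\epsilon\Big)^\nu\Big)$$
*samples.*

*Proof sketch.* Every legal string gives accurate gradients. For two good samples, the squared differences of the targets sum to $O(\xi^2(1+\Delta/\epsilon))$. A large constant $B$ makes $40^J$ a small power of $N$. □

### 3.5 Application to Excess Risk

Say that $L$ is *$\mu$-PL*, for $0<\mu\le1$, if
$$\|\nabla L(h)\|^2\ge2\mu\,(L(h)-\inf L)\quad\text{whenever }L(h)\le L(h_0).$$
Local conditions of this kind are used to explain the training of overparameterized networks (Liu et al., 2022). Every $\sqrt{\mu\alpha}$-solution of a $\mu$-PL risk has excess risk at most $\alpha$, so Proposition 3.3 gives the first two PL entries of Table 1.

**Theorem 3.11** (Excess Risk). *Consider reaching excess risk $\alpha\le1/2$ with probability at least $3/4$ on $\mu$-PL risks that satisfy Assumption 1 with $\Delta=1$. Let $\rho\le1/20$ and*
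$$n_*=\frac{\sigma^2}{\rho^2\mu\alpha}\Big(1+\sqrt{\alpha/\mu}\Big).$$

1. *For each fixed $\nu>0$, a polynomial-time $\rho$-replicable algorithm succeeds with $\widetilde O\big(d^3n_*(d/(\mu\alpha))^\nu\big)$ samples.*
2. *Let $k=\lceil C_0\ln(2Q/\mu)\rceil$. Suppose $d\ge500k^2$, $k^C\mu\le\alpha\le k^{-C}$ and $\sigma\ge k^C\sqrt{\mu\alpha}$. Then every $\rho$-replicable $Q$-query algorithm needs at least $n_*/k^C$ samples.*

*Proof.* For part 1, run Theorem 3.10 in $J'=\lceil\log_2(1/\alpha)\rceil$ phases, each with a fresh sample and parameter $\rho/J'$. Phase $j=0,\dots,J'-1$ starts from the previous output and uses $\Delta_j=2^{-j}$ and $\epsilon_j=\sqrt{\mu\Delta_j}$. An $\epsilon_j$-solution stays in the initial sublevel set, so its excess risk is at most $\Delta_j/2$. The replicability proof of Theorem 3.10 does not use the bound on the gap. A union bound therefore gives both guarantees, and summing the sample sizes gives the claim.

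For part 2, take $A=10K\alpha$ and $T=\lfloor\sqrt{A/(2K_1\mu)}\rfloor$. For large $C$, we have $A\le r^2/16$, $1\le T\le1/\mu$ and $\gamma\le k^{O(1)}\sqrt{\mu\alpha}/\sigma\le1$. By Lemma 3.4, the risk is $\mu$-PL, and every point with excess risk at most $\alpha=L(h_0)/10$ is terminal. Since $T\ge k^{-O(1)}\sqrt{\alpha/\mu}$, Proposition 3.6 gives the bound. □

## 4 Discussion and Conclusion

An unrestricted replicable learner only has to agree on a final hypothesis, and its cost is governed by the dimension. A learner with few queries must also agree on a route to that hypothesis. Its cost grows with the length of the route, which is $\Delta/\epsilon$ in Theorem 3.7 and $\sqrt{\alpha/\mu}$ in Theorem 3.11.

The lower bounds concern oracle access and agreement of parameters. They rely on non-convexity and imply nothing for convex losses. They also use the restriction to the initial sublevel set, since the hard risks have flat plateaus above it.

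**Open questions.** (1) Does the lower bound survive if the learner may return a stationary point worse than its initialization? (2) What is the optimal dependence on $d$? (3) Does the gap occur for an explicitly given network architecture?

**Conclusion.** The tradeoff proposed by Arora and Zhang holds in non-convex optimization, even on landscapes where gradient descent reaches a global minimum.

## References

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

R. Arora and K. Zhang. Replicable machine learning: Theory and algorithms for stochastic convex and non-convex optimization. *AISTATS*, 2026.

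K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer. Rounding parallel repetitions of unique games. *FOCS*, 2008.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

I. Dinur, N. Keller, and O. Klein. An optimal distributed discrete log protocol with applications to homomorphic secret sharing. *CRYPTO*, 2018.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

D. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.

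M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou. On the computational landscape of replicable learning. *NeurIPS*, 2024.

G. Kindler, A. Rao, R. O'Donnell, and A. Wigderson. Spherical cubes: Optimal foams from computational hardness amplification. *Communications of the ACM*, 2012.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 2022.

A. Lowy, J. Ullman, and S. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. *ICML*, 2024.

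F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.

# Supplementary Materials

## A Detailed Proofs

**Notation.** We write $[u]_+=\max\{u,0\}$. Bounds of the form $k^{O(1)}$ are uniform in $T$, $A$, $\sigma$, $\theta$ and the instance.

### A.1 Missing Proofs in Section 3.1

*Proof of Lemma 3.1.* Each $\ell(\cdot,z)-L$ is $\sigma$-Lipschitz and $\sigma$-smooth. By McDiarmid's inequality, an average of $n$ independent centered vectors of norm at most $b$ has norm at most $b(1+\sqrt{2\ln(1/\delta')})/\sqrt n$ with probability at least $1-\delta'$.

Take an $\epsilon/(4\sqrt n)$-net of $\mathcal B$ with log-size $O(d\ln(2n/\epsilon))$. Apply the inequality to the gradient at each net point $u$, and to the gradient difference at each pair $u,u'$. A union bound gives
$$\|\nabla e_S(u)\|\le\xi_0,\qquad\|\nabla e_S(u)-\nabla e_S(u')\|\le\xi_0\|u-u'\|,$$
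where $\xi_0\ge\sigma/\sqrt n$ has the stated order. Moving a point to the net displaces it by at most $\epsilon/4$ and changes $\nabla e_S$ by at most $\xi_0\epsilon/4$. The lemma follows with $\xi=5\xi_0$. □

*Proof of Proposition 3.3.* Part 1 follows from Lemmas 3.1 and 3.2 once $\xi\le\epsilon/8$.

For part 2, let $\mathcal N$ be an $\epsilon/32$-net of $\mathcal B$ that contains $h_0$ and has size $(2/\epsilon)^{O(d)}$. Define
$$V(h)=\max\Big\{\|\nabla L(h)\|,\ \epsilon+\frac{L(h)-L(h_0)}{\|h-h_0\|}\Big\},$$
omitting the second entry at $h_0$. Then $V(h)\le\epsilon$ exactly when $h$ is an $\epsilon$-solution. Define $V_S$ from $L_S$ in the same way. On a good sample, $|V_S-V|\le\xi$ throughout $\mathcal B$.

We claim that $\min_{\mathcal N}V\le7\epsilon/8$. Run the descent rule with exact gradients, and let it stop after $j$ moves. If $j=0$, then $V(h_0)\le3\epsilon/4$. Otherwise, the net point $h'$ nearest to the final iterate satisfies
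$$\|\nabla L(h')\|\le\tfrac{25}{32}\epsilon,\qquad L(h')-L(h_0)\le-\tfrac3{32}j\epsilon^2,\qquad\|h'-h_0\|\le\tfrac9{32}j\epsilon.$$
This proves the claim.

Let $\delta=\rho/4$ and $\beta=(16/\epsilon)\ln(|\mathcal N|/\delta)$. Use the exponential race to sample $h\in\mathcal N$ with probability proportional to $e^{-\beta V_S(h)}$. With probability at least $1-\delta$, we have $V_S(h)\le\min V_S+\epsilon/16$. On a good sample this gives $V(h)\le\epsilon$, provided $\xi\le\epsilon/32$.

For two good samples, the sampling probabilities agree within a factor $e^{4\beta\xi}$. By (1), the overall disagreement probability is at most $2\delta+8\beta\xi$. The stated sample size ensures both $8\beta\xi\le\rho/2$ and $\xi\le\epsilon/32$. □

### A.2 Missing Proof in Section 3.2

*Proof of Lemma 3.4.*

**Step 1: The embeddings are well conditioned.** We show that, for some $10\le\Lambda\le k^{O(1)}$, the first and second derivatives of $\Phi_t$ in $(s,w,x)$ have norm at most $\Lambda$, and
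$$\|\Phi_t(s,w,x)-\Phi_t(s,w,x')\|\ge\operatorname{dist}(x,x')/\Lambda.\tag{2}$$
The derivative bounds follow from the product and chain rules. Since one layer has weight 1, it suffices to prove (2) for $\mathcal E_j$.

Write $x'=x+g+u$ with $g\in G$ and $u\in[-\frac12,\frac12]^k$. Put $\delta=\|\mathcal E_j(x)-\mathcal E_j(x')\|$. The trigonometric coordinates give $\delta\ge4\|u\|$, which settles the case $g=0$.

If $g\ne0$, choose $i$ with $\psi_i(x)=1$. Then $\psi_i(x+g)=1$ and $v_i(x+g)=v_i(x)+g$. By injectivity of $\lambda_j$,
$$2\le\|\mathcal E_j(x)-\mathcal E_j(x+g)\|\le\delta+k^{O(1)}\|u\|\le k^{O(1)}\delta.$$
Since $\mathbb T$ has diameter $512\sqrt k$, this proves (2).

**Step 2: The loss is smooth.** Set $r=\Lambda^{-6}$, and suppose $q(h)<r^2$. Write $f(h,x)=\|y-\Phi_t(s,w,x)\|^2$. By (2), any two minimizers in $x$ are within distance $2\Lambda r$. On the ball of this radius around a minimizer, $\|y-\Phi_t\|\le3\Lambda^{-4}$, so
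$$\nabla_x^2f\succeq(2\Lambda^{-2}-6\Lambda^{-3})I\succeq\Lambda^{-2}I.$$
The minimizer is therefore unique. By compactness and the implicit function theorem, it depends smoothly on $h$. At this minimizer,
$$\nabla_yq=2(y-\Phi_t),\qquad\nabla_{(s,w)}q=-2(D_{(s,w)}\Phi_t)^\top(y-\Phi_t).\tag{3}$$
Moreover, $\nabla^2q=f_{hh}-f_{hx}f_{xx}^{-1}f_{xh}$ has norm $k^{O(1)}$.

Thus $\operatorname{cap}(P)$ has local Lipschitz and smoothness constants $k^{O(1)}$ on $\{P<r^2\}$. It is constant on $\{P>r^2/2\}$. These two open sets cover the space, so the bounds hold globally.

The functions $\omega_t\langle z_t,w\rangle$ have disjoint supports and satisfy bounds of the same form. Choose $K$ so that both $\operatorname{cap}(P)/K$ and $\sum_t\omega_t\langle z_t,w\rangle/K$ are $\frac14$-Lipschitz and $\frac14$-smooth. The conditions on $\ell$ in Assumption 1 follow.

**Step 3: Values.** Put
$$F=KL=\operatorname{cap}(P)-U,\qquad U=\frac\eta{32}\sum_t\omega_t\langle\bar a_t,w\rangle.$$
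We have $|U|\le\eta/4\le A/120$ and $|\partial_sU|\le\eta/2$. Also $F(h_0)=A$.

If $s\le15T$, then $P\ge A/4$, so $F\ge A/5$. If $s>15T$, then $U=0$ and $F\ge0$. The value 0 is attained at $s=30T$, $w=0$, $q=0$. This proves part 1.

From now on assume $F(h)\le A$. Then $\operatorname{cap}(P)\le A+A/120<r^2/4$. Hence $P<r^2/4$ and $\|w\|<7$, and $F=P-U$ near $h$.

**Step 4: Descent when $s\le15T$.** Given a direction $(\dot s,\dot w)$, complete it with $\dot y=D_{(s,w)}\Phi_t\,(\dot s,\dot w)$, evaluated at the minimizer. By (3), the derivative of $q$ in the completed direction is zero.

Suppose first that some $t$ has $|s-10t|\le2$ and $\langle a_t^i,w\rangle\le3$ for both $i$. Take $\dot s=0$ and $\dot w=4(a_t^0+a_t^1)-w$. Then $\langle a_t^i,\dot w\rangle\ge1$ for both $i$. In this direction:

- $\Gamma_t$ does not increase, and the other walls vanish nearby.
- $[\|w\|-6]_+^2$ does not increase, since it is convex and vanishes at $4(a_t^0+a_t^1)$.
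- $U$ increases at rate at least $\eta/32$, since $\omega_t$ remains 1.

The completed direction has norm at most $13(1+\Lambda)\le26\Lambda$.

In the remaining case, all walls vanish near $h$. Take $\dot s=1$ and $\dot w=0$. The first term of $P$ has derivative at most $-\eta$, so $F$ has derivative at most $-\eta/2$. The completed direction has norm at most $2\Lambda$.

In both cases,
$$\|\nabla F(h)\|\ge\frac\eta{1000\Lambda}=\frac A{30000\Lambda T}.\tag{4}$$
With $K_1=10^9\Lambda^2K$, part 3 follows from (4) and Step 3.

**Step 5: The PL inequality.** For $s\le15T$, part 2 follows from (4) and $F\le A$. For $s>15T$, the function $q$ depends only on $y$, so $F$ is a sum of three functions of separate variables. By (3),
$$\|\nabla F\|^2=\frac{4A}{(30T)^2}\,A\Big(1-\frac s{30T}\Big)^2+4q+4[\|w\|-6]_+^2\ge\frac A{(30T)^2}F.$$
Dividing by $K^2$ completes part 2. □

### A.3 Missing Proofs in Section 3.3

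We begin with a generic-group argument. Let $\lambda$ be a table of independent uniform strings $\lambda_j(v)\in\{\pm1\}^m$, where $j$ ranges over a finite set and $v\in G$. A *forward query* $(j,v)$ returns $\lambda_j(v)$. An *inverse query* $(j,u)$ returns all $v$ with $\lambda_j(v)=u$. An entry is *touched* if it is read by a forward query or returned by an inverse query.

**Lemma A.1** (Hidden Shift). *Let $b\in G$ be uniform and independent of $\lambda$. Two deterministic algorithms make at most $Q'$ queries each, the first to $\lambda$ and the second to the shifted table $\lambda_j^b(v)=\lambda_j(v+b)$. They touch a common entry of the underlying table $\lambda$ with probability at most*
$$Q'^2/|G|+2Q'|G|2^{-m}.$$

*Proof.* Modify each algorithm so that it answers its own inverse queries from the entries it has already read. In a modified run, the unread entries are uniform given the past. Each such answer is therefore wrong with probability at most $|G|2^{-m}$. Except with probability $2Q'|G|2^{-m}$, both original runs agree with the modified runs and touch only entries that they read.

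Run the first modified algorithm, and let $X$ be the set of entries it reads. Given its transcript and $b$, the entries outside $X$ are independent and uniform. Until the second algorithm reads an entry of $X$, we can therefore couple it to a run on an independent table. The set $X'$ read in that run is, together with $X$, independent of $b$. Hence $\mathbb P[X\cap(X'+b)\ne\emptyset]\le Q'^2/|G|$. □

*Proof of Lemma 3.5.* The data-dependent term of $\ell$ does not involve the instance, so we may treat each query as a query to $\operatorname{cap}(P)$. Call the run on $\mathcal D_{\theta^i}$ *run $i$*.

**Step 1: Each run finds only one key.** Obtain $P^i$ from $P$ by deleting the factor $\chi(3-\langle a_t^{1-i},w\rangle)$ from $\Gamma_t$ and replacing $\tau_t$ by the constant $i$. We claim that $\operatorname{cap}(P^i)=\operatorname{cap}(P)$ on the open set
$$\{\|w\|>7\}\cup\{\langle a_t^{1-i},w\rangle<1\}.$$
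On the first set, both caps are saturated. On the second set, the deleted factor equals 1. If $i=0$, then also $\tau_t=0$ there, which proves the claim. If $i=1$, there are three cases:

- If $\langle a_t^1,w\rangle\ge2$, then $\tau_t=1$.
- If $|s-10t|\ge1$, the image of $\Phi_t$ does not depend on $\tau_t$.
- Otherwise $\Gamma_t=1$, and both caps are saturated.

Now answer run $i$ using $P^i$. Its sample and its oracle answers are then independent of $a_t^{1-i}$. By Hoeffding's inequality, a query with $\|w\|\le7$ has $\langle a_t^{1-i},w\rangle\ge1$ with probability at most $e^{-m/98}\le e^{-k}$. The replacement thus leaves both runs unchanged, except with probability $2Qe^{-k}$.

**Step 2: The two views differ by a shift.** Condition on the seed, the samples, and the whole instance except for $b=b_t$ and the table $\lambda=(\lambda_j)_{j\ge t}$. These remain independent and uniform. The point $h_0$ is now fixed.

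The function $P^0$ depends only on $\lambda$. We claim that $P^1$ depends only on $\lambda^b$. Since $b$ is integral, $\mathcal E_j(x+b)=\mathcal E_j^b(x)$, where $\mathcal E_j^b$ is built from $\lambda_j^b$. This identity removes the shift at wall $t$. At each later wall, substituting $x+b$ for $x$ replaces both layers by their shifted versions and leaves the image unchanged. This proves the claim.

**Step 3: A loss query needs few label queries.** We simulate run 0 with access to $\lambda$, and run 1 with access to $\lambda^b$. By Step 2, each simulator knows the offset between the two layers at every wall. It also knows the layers below $t$.

Given $h$, the simulator selects a layer of weight 1. It makes an inverse query on the sign pattern of each of the $k+1$ label blocks in that layer's register. Each answer gives a position in that layer, and hence, after removing the known offset, a candidate $\hat x\in\mathbb T$.

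For each candidate, the simulator reads all labels needed to evaluate $\Phi$ on the box $\|x-\hat x\|_\infty\le3$, for $(s,w)$ near the queried value. In each of the two layers, these labels are indexed within $\ell_\infty$-distance less than 6 of the candidate position. This takes at most $2\cdot12^k$ forward queries. The simulator then computes $q$ by minimizing over these boxes only, with value $+\infty$ if there are none.

The computed function is at least the true $q$. Suppose $q(h)<r^2$. Then the block with $\psi_i=1$ at the minimizer has the correct signs, so some candidate is within $\ell_\infty$-distance 2 of the minimizer. The minimizer varies continuously, since Step 2 of Appendix A.2 also applies with $\tau_t$ constant. Hence the computed function equals $q$ near $h$. If instead $q(h)\ge r^2$, both functions saturate the cap near $h$. In either case, the simulator returns the correct value and gradient.

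At the end, each simulator also makes inverse queries on the layer-$T$ blocks of its output. It uses at most $Q'=3(Q+1)(k+1)12^k$ label queries in total. If the two runs return the same terminal point, the simulators touch a common entry.

**Step 4: Conclusion.** A table of independent labels is injective in every layer except with probability at most $(T+1)|G|^22^{-m}$. Conditioned on injectivity, it has the distribution of our label maps. Let a simulator halt if an inverse query has several answers, so that its query bound holds on every table. By Lemma A.1, the probability in question is at most
$$2Qe^{-k}+\frac{Q'^2}{|G|}+2Q'|G|2^{-m}+(T+1)|G|^22^{-m}.$$
Since $|G|=2^{10k}$, $m=100k$ and $144/1024<1/7$, this is at most $1/100$ for $C_0$ large enough. □

*Proof of Proposition 3.6.* Fix an instance and a seed. Let $p_\theta(o)$ be the probability of output $o$ on $S\sim\mathcal D_\theta^n$. The sample space is finite, so there are finitely many outputs and each $p_\theta(o)$ is a polynomial in $\theta$. Put
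$$\Psi(p)=\chi(4p-2),\qquad Y_t(\theta)=\sum_o\big|\partial_{\theta_t}\Psi(p_\theta(o))\big|.$$
We bound $\mathbb E\sum_tY_t$ from both sides. The expectation is over the instance, the seed and a uniform $\theta\in[0,1]^T$.

**Step 1: Upper bound.** Each of the $2m$ coordinates of $z_t$ has a mean of absolute value at most $1/2$. The derivative of this mean in $\theta_t$ has absolute value $\gamma/\sqrt m$. The Fisher information matrix of the sample is therefore diagonal, with entries at most $4n\gamma^2$. An indicator has variance at most $1/4$, so Cauchy–Schwarz gives
$$\|\nabla_\theta p_\theta(o)\|\le\gamma\sqrt n.$$

We have $\Psi'\le8$, and $\Psi'$ vanishes outside $(1/2,3/4)$. At most one output has probability above $1/2$. Hence
$$\sum_tY_t(\theta)\le8\gamma\sqrt{nT}\cdot\mathbf 1\big[\max_op_\theta(o)<3/4\big].$$
When the indicator is 1, two independent samples give different outputs with probability greater than $1/4$. For every $\theta$, replicability thus bounds the expectation of the indicator by $4\rho$. Consequently,
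$$\mathbb E\sum_tY_t\le32\rho\gamma\sqrt{nT}.\tag{5}$$

**Step 2: Lower bound.** Fix $t$ and the other coordinates of $\theta$. Let $\theta^0$ and $\theta^1$ be the endpoints with $\theta_t=0$ and $\theta_t=1$. Consider three events over the instance and the seed.

- No output has $p_{\theta^0}(o)\ge3/4$. This has probability at most $4\rho\le1/5$.
- A non-terminal output has $p_{\theta^0}(o)\ge3/4$. By the success guarantee, this has probability at most $1/3$.
- A terminal output has $p_{\theta^0}(o)\ge3/4$ and $p_{\theta^1}(o)>1/2$. By Lemma 3.5, this has probability at most $8/300$.

With probability at least $2/5$, none of them occurs. In that case, some $\Psi(p_\theta(o))$ falls from 1 to 0 along the segment, so $\int_0^1Y_t\,d\theta_t\ge1$. Averaging over the other coordinates gives $\mathbb EY_t\ge2/5$.

Together with (5), this yields $2T/5\le32\rho\gamma\sqrt{nT}$, which is the claimed bound. □

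### A.4 Missing Proofs in Section 3.4

*Proof of Lemma 3.8.* For $u\ne v$, memorylessness gives
$$\mathbb P[u\text{ wins the race and }X_v<2X_u]=\int_0^\infty p_ue^{-t}(1-e^{-p_vt})\,dt\le p_up_v.\tag{6}$$
The expected support size is thus at most $1+\sum_{u\ne v}p_up_v\le2$.

Join $x$ to $x'$ by the great-circle arc $x(\tau)$, $0\le\tau\le1$, with constant speed $\vartheta\le\pi/2$. Then $\vartheta^2\le\frac{\pi^2}8\|x-x'\|^2$. The vector $c(\tau)$ is continuous on $[0,1]$ and locally Lipschitz in the interior.

For $0<\tau<1$ and $v$ in the support, let $s_v=\frac d{d\tau}\ln p_v$. If $u$ wins the race, then almost surely
$$|\dot c_v|\le2|s_v-s_u|\,\mathbf 1[X_v<2X_u].$$
By (6),
$$\mathbb E\|\dot c\|^2\le4\sum_{u,v}p_up_v(s_u-s_v)^2\le8\sum_vp_vs_v^2=32\vartheta^2.$$
Integrating gives $\mathbb E\|c(1)-c(0)\|^2\le4\pi^2\|x-x'\|^2\le40\|x-x'\|^2$.

The winner has $c_u=1$, so $\|c\|\ge1$. Normalization is then the projection onto the unit ball, which does not increase distances. □

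*Proof of Proposition 3.9.* Legality follows by induction, since pruning only deletes strings.

For a fixed prefix, each returned list has expected size at most 2. Different children use independent randomness, so the list has expected size at most $2^i$ after $i$ children. Each call therefore makes fewer than $2^B$ recursive calls in expectation. The prefixes passed to a child are independent of that child's randomness, so these bounds multiply across levels. This gives the work bound.

Suppose lists $x,x'$ are extended by lists $y_v,y'_v$, giving $\tilde x,\tilde x'$. Expanding the inner product yields
$$\|\tilde x-\tilde x'\|^2=\|x-x'\|^2+\sum_vx_vx_v'\|y_v-y_v'\|^2,\qquad\sum_vx_vx_v'\le1.\tag{7}$$
Let $H(I)$ be the supremum, over prefixes $u$, of the expected squared distance between the lists that $\operatorname{Extend}(I,u)$ returns under the two rules. By (7), independence and Lemma 3.8,
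$$H(I)\le40\sum_{I'\text{ child of }I}H(I').$$
Hence $H(\text{root})\le40^J\sum_i\kappa_i$. Given the root lists $x,x'$, inequality (1) bounds the disagreement probability by $\sum_v|x_v^2-x_v'^2|\le2\|x-x'\|$. Jensen's inequality completes the proof. □

*Proof of Theorem 3.10.* Apply Lemma 3.1 with $\delta=\rho/10$.

**Step 1: Utility.** On a legal string, $\|\zeta j_t-f_t\|\le\zeta\sqrt d$. The targets telescope along the chain $t,t^-,\dots,0$, which has at most $2+\log_2M$ terms. Thus $\|g_t-\nabla L_S(h_t)\|\le\epsilon/16$. If the sample is good and $\xi\le\epsilon/16$, Lemma 3.2 shows that every legal string yields an $\epsilon$-solution.

**Step 2: Replicability.** Let $S$ and $S'$ be good. On any common prefix, $\|h_t-h_{t^-}\|\le(t-t^-)\epsilon/4$. By Lemma 3.1, the targets for the two samples satisfy
$$\|f_0-f_0'\|\le2\xi,\qquad\|f_t-f_t'\|\le2\xi\min\{2,(t-t^-)\epsilon/4\}.$$
At most $M2^{-i}$ rounds have $t-t^-=2^i$, and
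$$\sum_{i\ge0}M2^{-i}\min\{4,\,4^i\epsilon^2/16\}=O(M\epsilon)=O(1+\Delta/\epsilon).$$
The map from a target coordinate to its list is $\pi/(2\zeta)$-Lipschitz, and each round has $d$ positions. Therefore
$$\sum_i\kappa_i=O\Big(\frac{d\xi^2}{\zeta^2}\Big(1+\frac\Delta\epsilon\Big)\Big)=\widetilde O\Big(\frac{d^3\sigma^2}{n\epsilon^2}\Big(1+\frac\Delta\epsilon\Big)\Big).$$

Choose a constant $B$ with $\log_B40\le\nu/2$. Let $N=B^J$ be the least power of $B$ that is at least $dM$. Since $M\le9/\epsilon^2$, we have $40^J=O((d/\epsilon)^\nu)$. The stated sample size makes the bound in Proposition 3.9 at most $\rho/2$, and it also ensures $\xi\le\epsilon/16$.

**Step 3: Running time and seed length.** Since $2^{BJ}=N^{B/\log_2B}$, the expected work is polynomial. Stop after $W$ operations, where $W$ is $10/\rho$ times the bound on this expectation, and return $h_0$ in that event. This affects each run with probability at most $\rho/10$.

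The two runs together inspect at most $2W$ exponentials, whose names have polynomial length. Map the names by a $2W$-wise independent hash function into a shared table of $O(W^2/\rho)$ independent exponentials. Except with probability $\rho/10$, no two inspected names collide, and the two runs can be coupled exactly with those analyzed above. The seed therefore has polynomial size.

The total disagreement probability is at most $\rho/2+2\delta+2\rho/10+\rho/10=\rho$. The failure probability is at most $3\rho/10$. □
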